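# A Sharp Wasserstein Isolation Theorem for Reinforcement Learning and Monotone Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in Reinforcement Learning (RL) bound the return of the learned policy. The analysis of learning in Mean Field Games (MFG) also calls for a Wasserstein bound on the state distribution that this policy generates. No such bound holds for all rewards. We prove that a small random reward perturbation provides one for every Markov decision process, and for every monotone MFG with population-independent dynamics, whose states have positions in $[0,1]^d$. No regularity of the model is needed.

For integers $d\ge1$, $s\ge0$ with $d+s\ge3$, a horizon $T$ and a small distance $\rho$, we construct a model-independent perturbation with $C^s$ norm at most $\sigma$. Except with probability $O(T\varepsilon/(\sigma\rho^{d+s}))$, all $\varepsilon$-optimal policies, or all $\varepsilon$-equilibria, of the perturbed problem have flows within distance $\rho$ of each other. Up to constants depending on $d$ and $s$, no model-independent function of time and position of that size does better in the worst case. As an application, for bounded monotone games with Lipschitz interactions, perturbed fictitious play converges at a polynomial rate controlled by the value errors of the learner alone.

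## 1 Introduction

Mean Field Games (Lasry and Lions 2007; Huang, Malhamé, and Caines 2006) replace a large population of identical agents by a flow of distributions. Against a fixed flow, an agent faces a Markov Decision Process (MDP). One can therefore try to learn an equilibrium by calling a single-agent RL algorithm repeatedly.

Elie et al. (2020) study this reduction for Fictitious Play (FP) in first order monotone games. Their faster bound averages the value errors of the learner, but it also contains the Wasserstein distances between the learned flows and the optimal ones. Their other bound needs value errors of order $o(1/n)$ and a continuity property of the learner. They observe that RL theory supplies neither the distances nor the continuity, and they leave a Wasserstein estimate for RL as an open problem. A similar gap appears at the end of training: small exploitability does not tell us how far the population is from an equilibrium.

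The obstruction is simple. Two policies can have almost equal returns and visit different regions, so no estimate holds for all rewards. We ask whether a small random change of the reward, chosen without knowledge of the model, removes all such near-ties at once, and at what price.

The main contribution of this paper is a sharp answer. Suppose that states have positions in $[0,1]^d$, and that returns and distances are averaged over $T$ steps. Allow any random perturbation of the reward that depends on time and position and has $C^s$ norm at most $\sigma$. When $d+s\ge3$ and $\rho$ is small, Theorems 4 and 8 give

$$
\inf_{\text{perturbations}}\ \sup_{\text{models}}\ \mathbb P\big(\text{two $\varepsilon$-solutions have flows more than $\rho$ apart}\big)\ \asymp\ \min\Big\{1,\frac{T\varepsilon}{\sigma\rho^{d+s}}\Big\}.
$$

Here solutions refer to the perturbed problem, and the constants depend only on $d$ and $s$. The formula is the same whether the supremum runs over MDPs or over all monotone games with population-independent dynamics. The event involves all near-optimal policies simultaneously, so the upper bound applies to any learning algorithm.

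We draw two consequences. First, in any such game and for almost every draw of a suitable perturbation, there is at most one equilibrium flow, and exploitability controls the distance to it with every Hölder exponent below $1/\max(d+s,2)$. Second, for bounded rewards and Lipschitz interactions, we obtain an error propagation bound for perturbed FP that involves only value errors.

## 2 Background

**Notations.** Let $Q=[0,1]^d$ carry the supremum distance, and let $W_1\le1$ be the Wasserstein distance on $\mathcal P(Q)$. The dates $t\ge1$, finite or infinite in number, have weights $w_t>0$ with sum one. We assume that the effective horizon

$$H=\Big(\sum_t\sqrt{w_t}\Big)^2$$

is finite. For $T$ equal weights $H=T$, and for $w_t=(1-\gamma)\gamma^{t-1}$ we have $H\le4/(1-\gamma)$.

A flow is a sequence $\mu=(\mu_t)$ in $\mathcal P(Q)$. For flows $\mu,\nu$ and functions $g=(g_t)$ on $Q$, set

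$$d_1(\mu,\nu)=\sum_tw_tW_1(\mu_t,\nu_t),\qquad \langle g,\mu\rangle=\sum_tw_t\int g_t\,d\mu_t .$$

We fix an integer $s\ge0$. The norm $\|g\|_s$ is the supremum, over $t$ and $Q$, of the absolute values of $g_t$ and its partial derivatives of order at most $s$. We write

$$\kappa=d+s,\qquad \bar\kappa=\max(\kappa,2).$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $s$.

**State dynamics.** The state and action spaces are arbitrary, and each state has a position in $Q$. In the usual case the state is its own position. The transition kernels do not depend on the population. Each policy $\pi$ in a given class $\Pi$ thus generates a flow $\mu^\pi$ of position distributions.

**Agent's reward scheme.** Let $J(\pi,\pi')$ be the return of an agent using $\pi$ in a population using $\pi'$. The standard example is

$$J(\pi,\pi')=R(\pi)+\sum_tw_t\int\bar r_t(x,\mu_t^{\pi'})\,d\mu_t^\pi(x),\tag{1}$$

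where $R(\pi)$ is the expected private reward.

**Assumption 1.** $J$ takes values in $\mathbb R\cup\{+\infty\}$, $J(\pi,\pi)$ is finite, and for all $\pi,\pi'\in\Pi$,

$$J(\pi,\pi)+J(\pi',\pi')\le J(\pi,\pi')+J(\pi',\pi).$$

For (1), this follows from the non-strict Lasry–Lions condition

$$\int[\bar r_t(\cdot,m)-\bar r_t(\cdot,m')]\,d(m-m')\le0.\tag{2}$$

It also holds for the congestion reward $-\log\mu_t(x)$ when the flows have densities of finite entropy, because relative entropy is nonnegative. Every single-agent problem, $J(\pi,\pi')=R(\pi)$, satisfies it with equality. This includes partially observed problems and nonconvex policy classes.

**Approximate equilibria.** Adding $g_t(x)$ to the reward gives the return $J^g(\pi,\pi')=J(\pi,\pi')+\langle g,\mu^\pi\rangle$. The exploitability of $\pi$ is

$$e^g(\pi)=\sup_{\pi'\in\Pi}J^g(\pi',\pi)-J^g(\pi,\pi).$$

We write $e=e^0$. An equilibrium has zero exploitability, and in an MDP exploitability is the value error. If $0\le g\le\sigma$, then $e\le e^g+\sigma$.

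**Definition 1 (Spread).** With the convention $\sup\emptyset=0$,

$$D_\varepsilon(g)=\sup\{d_1(\mu^\pi,\mu^{\pi'}):\ e^g(\pi)<\varepsilon,\ e^g(\pi')<\varepsilon\}.$$

Our bounds on the spread use the game only through the next inequality.

**Lemma 2.** *Under Assumption 1, for all bounded $g,g'$ and all $\pi,\pi'$,*

$$\langle g-g',\mu^\pi-\mu^{\pi'}\rangle\ge-e^g(\pi)-e^{g'}(\pi').$$

*Proof.* We have $e^g(\pi)\ge J(\pi',\pi)-J(\pi,\pi)+\langle g,\mu^{\pi'}-\mu^\pi\rangle$. Add the symmetric inequality for $e^{g'}(\pi')$ and use Assumption 1. ∎

## 3 Reward Perturbation Algorithms

Let $B$ be the cardinal B-spline of degree $s+1$. It is nonnegative, of class $C^s$ and supported on $[0,s+2]$. Define

$$\psi_{j,k}(x)=\prod_{l=1}^dB(2^jx_l-k_l),\qquad j\ge0,\ k\in\mathbb Z^d.$$

At level $j$, exactly $M_j=(2^j+s+1)^d$ of these functions are not identically zero on $Q$, and they sum to one there. At most $(s+2)^d$ are nonzero at any point. Hence there is $C_0=C_0(d,s)\ge1$ such that $\|\sum_kz_k\psi_{j,k}\|_s\le C_02^{js}$ whenever all $z_k\in[0,1]$.

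Let the $\xi_{t,j,k}$ be independent, with density $2(1-z)$ on $[0,1]$. Given $\sigma>0$ and amplitudes $a_j\ge0$ with $\sum_ja_j\le1$, set

$$g_t=\sum_{j\ge0}b_j\sum_k\xi_{t,j,k}\,\psi_{j,k},\qquad b_j=\frac{\sigma a_j2^{-js}}{C_0}.\tag{3}$$

Then $0\le g\le\sigma$ and $\|g\|_s\le\sigma$. For $\rho\in(0,1]$, let $j_\rho$ be the least integer with $2^{j_\rho}\ge4(s+2)/\rho$. We use two choices of amplitudes.

- The **$\rho$-tuned** perturbation has $a_j=\frac14\,2^{-(j_\rho-j)/2}$ for $j\le j_\rho$, and $a_j=0$ afterwards.
- The **universal** perturbation has $a_j=\frac12(j+1)^{-2}$ for all $j$.

Neither depends on the model. Evaluating the tuned perturbation at a point takes $O(\log(2/\rho))$ terms, whose coefficients can be drawn when first needed.

**Algorithm 1: Perturbed Fictitious Play.**

*Data:* a flow $\bar\mu_0$, a size $\sigma\in(0,1]$ and a number of iterations $n$.

For $i=1,\dots,n$:

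1. Draw a fresh perturbation $g^{(i)}$ of size $\sigma$, tuned with $\rho=\sigma$.
2. Run a learner on the MDP given by the population flow $\bar\mu_{i-1}$, with $g^{(i)}$ added to the reward. Let $\hat\pi_i$ be its output and $\hat\mu_i$ the flow of $\hat\pi_i$.
3. Set $\bar\mu_i=\frac{i-1}i\bar\mu_{i-1}+\frac1i\hat\mu_i$.

*Result:* the policy $\bar\pi_n$ that draws one of $\hat\pi_1,\dots,\hat\pi_n$ uniformly at the initial time and then follows it. Its flow is $\bar\mu_n$.

## 4 From Value Errors to Wasserstein Errors

### 4.1 The isolation theorem

We begin with distributions on $M$ points. Let $\Delta_M$ be the probability simplex of $\mathbb R^M$.

**Lemma 3.** *Let $\varepsilon>0$, and let $S(\xi)\subset\Delta_M$, for $\xi\in[0,1]^M$, be possibly empty sets. Assume that $\{\xi:u\in S(\xi)\}$ is relatively open for every $u$, and that*

$$(\xi-\xi')\cdot(u-u')\ge-2\varepsilon\qquad\text{whenever }u\in S(\xi),\ u'\in S(\xi').\tag{4}$$

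*If the coordinates of $\xi$ are independent with density $2(1-z)$, then for every $\rho>0$,*

$$\mathbb P\big(\operatorname{diam}_{\ell^1}S(\xi)>\rho\big)\le\frac{720\,M\varepsilon}{\rho^2}.$$

The linear dependence on $M$, with no logarithm, is what makes the next result sharp.

**Theorem 4.** *Let Assumption 1 hold, and let $\varepsilon,\sigma>0$ and $\rho\in(0,1]$.*

*(i) If $\kappa\ge3$, the $\rho$-tuned perturbation satisfies*

$$\mathbb P\big(D_\varepsilon(g)>\rho\big)\le\frac{CH\varepsilon}{\sigma\rho^{\kappa}},\qquad \mathbb E\,D_\varepsilon(g)\le\rho+C\rho\sqrt{\frac{H\varepsilon}{\sigma\rho^\kappa}}.$$

*(ii) For every $\kappa\ge1$, the universal perturbation satisfies*

$$\mathbb P\big(D_\varepsilon(g)>\rho\big)\le\frac{CH\varepsilon\,\log^4(2/\rho)}{\sigma\rho^{\bar\kappa}}.$$

*Sketch of proof.* By Lemma 2, raising the reward of a cell cannot appreciably lower the mass that approximate solutions put on it. Two solutions can therefore lie on opposite sides of a given mass interval only when that reward is in a short window. Large masses could make the sum of these probabilities too big. However, few cells carry a large mass at once, so most of the corresponding windows lie near the top of the noise range, where the density vanishes. This gives Lemma 3. We apply it at each date and scale, and sum using a spline expansion of Lipschitz functions. Complete proofs are in Appendices A and B. ∎

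A single draw of the universal perturbation works at all accuracies.

**Corollary 5.** *Let Assumption 1 hold, let $g$ be universal, and let $0<\theta<1/\bar\kappa$. Almost surely there is $C_g<\infty$ such that $D_\varepsilon(g)\le C_g\varepsilon^\theta$ for all $\varepsilon>0$. In particular, the perturbed game has at most one equilibrium flow. If moreover $\inf_\pi e^g(\pi)=0$, as in every MDP with bounded returns, there is a unique flow $\mu^g$ such that*

$$d_1(\mu^\pi,\mu^g)\le C_g\,e^g(\pi)^\theta\qquad\text{for all }\pi\in\Pi.$$

*Proof.* By Theorem 4(ii), the probabilities $\mathbb P(D_{2^{-m}}>2^{-m\theta})$ are summable in $m$. The first claim follows from the Borel–Cantelli lemma, since $D_\varepsilon$ is nondecreasing in $\varepsilon$ and at most one.

The space of flows is compact for $d_1$. When $\inf e^g=0$, the closures of the sets $\{\mu^\pi:e^g(\pi)<\varepsilon\}$ are nonempty and nested, and their diameters tend to zero. They meet in one flow $\mu^g$. Then $d_1(\mu^\pi,\mu^g)\le D_\varepsilon(g)$ for every $\varepsilon>e^g(\pi)$. ∎

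Monotonicity cannot simply be dropped: two strict equilibria of a coordination game survive every small perturbation.

### 4.2 Error propagation in perturbed Fictitious Play

**Assumption 2.** The return has the form (1), with $R$ and $\bar r$ bounded, and (2) holds. The class $\Pi$ is closed under finite randomization at the initial time. For some $L>0$ and all $t,m,m'$, the function $\bar r_t(\cdot,m)-\bar r_t(\cdot,m')$ is $LW_1(m,m')$-Lipschitz.

The last condition is the counterpart of the Lipschitz estimate in Appendix B of Elie et al. (2020). We require no regularity of the dynamics and no concavity in the action.

**Theorem 6.** *Let Assumption 2 hold and let $\kappa\ge3$. Suppose that the value error of $\hat\pi_i$ in the MDP of step 2 is almost surely at most a deterministic number $\ell_i$. If*

$$n\ge\sigma^{-(\kappa+2)}\qquad\text{and}\qquad\bar\ell:=\frac1n\sum_{i=1}^n\ell_i\le\sigma^{\kappa+1},$$

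*then the exploitability in the unperturbed game satisfies $\mathbb E\,e(\bar\pi_n)\le K\sigma$, where $K$ depends only on $d,s,H,L$.*

The proof is in Appendix C. When $\bar\ell\le1$, the smallest admissible $\sigma$ gives

$$\mathbb E\,e(\bar\pi_n)\le K\big(n^{-1/(\kappa+2)}+\bar\ell^{\,1/(\kappa+1)}\big).$$

One can always choose $s$ so that $\kappa=\max(d,3)$. We do not claim that these two exponents are optimal.

### 4.3 Discussion for RL approximation

Theorem 4(i) and a union bound turn any value guarantee into a Wasserstein guarantee.

**Corollary 7.** *Let $\kappa\ge3$, let $g$ be $\rho$-tuned, and set $\varepsilon=\delta\sigma\rho^\kappa/(CH)$, with $C$ as in Theorem 4. Suppose that a learner run on an MDP perturbed by $g$ has value error below $\varepsilon$ with probability at least $1-\delta$. Then, with probability at least $1-2\delta$:*

- *its flow is within $\rho$ of the flow of every policy with value error below $\varepsilon$ in the perturbed MDP, including every optimal one;*
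- *its value error in the original MDP is below $\varepsilon+\sigma$.*

The learner's errors may depend on $g$ arbitrarily. In particular, different algorithms that share the perturbation and reach this accuracy produce nearly the same flow. The reference flow is that of the perturbed problem, since near-ties rule out a uniform estimate for the original one. Bounds that derive value errors from regression errors, such as those of Scherrer et al. (2015), can be inserted in Theorem 6 whenever their hypotheses hold for the perturbed MDPs.

Entropic regularization (Geist, Scherrer, and Pietquin 2019) is another route to stability, and gives square-root bounds. It requires a learner for the regularized objective, and its bias depends on the size or regularity of the action space. Perturbation keeps the problem an ordinary MDP and has bias at most $\sigma$ in every model.

## 5 A Worst-Case Illustration

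**Theorem 8.** *Let $w_t=1/T$ for $1\le t\le T$. Let $g$ be any random perturbation with $\|g\|_s\le\sigma$ almost surely.*

*(i) For every $\varepsilon>0$ and $0<\rho<1/(6(s+2))$, there is a finite MDP such that*

$$\mathbb P\big(D_\varepsilon(g)>\rho\big)\ge c\min\Big\{1,\frac{T\varepsilon}{\sigma\rho^\kappa}\Big\}.$$

*For $T=1$ its states lie in $Q$. For $T>1$ they carry a finite label besides their position.*

*(ii) For $T=1$, there is an MDP on $Q$ with bounded rewards such that, almost surely, $\limsup_{\varepsilon\to0}\varepsilon^{-\theta}D_\varepsilon(g)=\infty$ for every $\theta>1/\kappa$.*

*Sketch of proof.* An action selects one of two interlaced distributions in each of about $T\rho^{-d}$ space-time cells. Each selection changes $\langle g,\mu\rangle$ by at most $\beta\asymp\sigma\rho^\kappa/T$. Give the actions independent Gumbel rewards of scale $\beta$. Whatever $g$ is, the gap between the two best actions is then of order $\beta$, and with constant probability they differ in a constant fraction of the cells. Appendix D gives the complete proof. ∎

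Thus Theorem 4(i) is optimal jointly in $\varepsilon,\sigma,\rho$ and $T$. For $\kappa\ge2$, the threshold $1/\kappa$ in Corollary 5 is also optimal. These MDPs have very many actions, and structured models may admit better bounds.

## 6 Related Work

Generic uniqueness of optimal measures goes back to Mañé (1996), and Morris (2021) proves a probabilistic version in ergodic optimization. Zarantonello (1973) proves generic single-valuedness of monotone operators, and Mignot (1976) proves their almost everywhere differentiability in finite dimension. These results give no Wasserstein modulus that is uniform over models, and we know of no earlier one.

The closest quantitative results are the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987) and its extensions by Klivans and Spielman (2001) and Beier and Vöcking (2006). We borrow their one-coordinate threshold argument. Suggala and Netrapalli (2020) use coordinatewise monotonicity to prove $\ell^1$ stability of perturbed approximate minimizers in finite dimension. Applied on a uniform grid of masses, the threshold argument gives $M^2$ in Lemma 3, which would double $d$ in the exponent.

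To reach $M$, we combine a minimax step in the manner of Debrunner and Flor (1964) with a comparison between the density of the noise and its tail. Such comparisons appear in the bandit analysis of Abernethy, Lee, and Tewari (2015). Our lower bound is a random energy model in the spirit of Derrida (1981), analyzed through the Poisson form of the Gumbel-max identity (see Maddison, Tarlow, and Minka 2014).

Learning with perturbed rewards is classical (Hofbauer and Sandholm 2002; Kalai and Vempala 2005), and shared randomness is used in replicable RL (Eaton et al. 2023). For monotone MFG, Perrin et al. (2020) prove a rate for continuous time FP with exact responses. Our form of Assumption 1 follows Pérolat et al. (2022). For monotone variational inequalities, Hough (2026) proves convergence of the discrete iteration for $C^1$ operators, and Harks (2026) obtains rates on polytopes under a coercivity condition. Without perturbation, FP can be slower than any prescribed power of $n$ in suitable zero-sum matrix games (Abernethy, Lazarsfeld, and Wibisono 2026).

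## 7 Conclusion and Future Research

After a small random reward perturbation, value errors control Wasserstein errors in MDPs and in monotone MFG with population-independent dynamics. For $d+s\ge3$ we determined the best worst-case failure probability up to constants.

The exact order for $d+s\le2$ is not settled here; for $d+s=2$ only a logarithmic factor is missing. Other open questions are the optimal exponents in Theorem 6 and the case of population-dependent dynamics, where Lemma 2 is no longer available.

## References

- Abernethy, J.; Lazarsfeld, J.; and Wibisono, A. 2026. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.
- Abernethy, J.; Lee, C.; and Tewari, A. 2015. Fighting bandits with a new kind of smoothness. *NeurIPS*.
- Beier, R., and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
- Chui, C. K. 1992. *An Introduction to Wavelets*. Academic Press.
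- Debrunner, H., and Flor, P. 1964. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* 15.
- Derrida, B. 1981. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Eaton, E.; Hussing, M.; Kearns, M.; and Sorrell, J. 2023. Replicable reinforcement learning. *NeurIPS*.
- Elie, R.; Pérolat, J.; Laurière, M.; Geist, M.; and Pietquin, O. 2020. On the convergence of model free learning in mean field games. *AAAI*. arXiv:1907.02633.
- Geist, M.; Scherrer, B.; and Pietquin, O. 2019. A theory of regularized Markov decision processes. *ICML*.
- Harks, T. 2026. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.
- Hofbauer, J., and Sandholm, W. 2002. On the global convergence of stochastic fictitious play. *Econometrica* 70.
- Hough, M. 2026. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.
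- Huang, M.; Malhamé, R.; and Caines, P. 2006. Large population stochastic dynamic games. *Commun. Inf. Syst.* 6.
- Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71.
- Klivans, A., and Spielman, D. 2001. Randomness efficient identity testing of multivariate polynomials. *STOC*.
- Lasry, J.-M., and Lions, P.-L. 2007. Mean field games. *Jpn. J. Math.* 2.
- Maddison, C.; Tarlow, D.; and Minka, T. 2014. A\* sampling. *NeurIPS*.
- Mañé, R. 1996. Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity* 9.
- Mignot, F. 1976. Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.* 22.
- Morris, I. D. 2021. Prevalent uniqueness in ergodic optimisation. *Proc. Amer. Math. Soc.* 149.
- Mulmuley, K.; Vazirani, U.; and Vazirani, V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7.
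- Pérolat, J., et al. 2022. Scaling mean field games by online mirror descent. *AAMAS*.
- Perrin, S., et al. 2020. Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*.
- Scherrer, B., et al. 2015. Approximate modified policy iteration and its application to the game of Tetris. *JMLR* 16.
- Suggala, A. S., and Netrapalli, P. 2020. Online non-convex learning: following the perturbed leader is optimal. *ALT*.
- Zarantonello, E. H. 1973. Dense single-valuedness of monotone operators. *Israel J. Math.* 15.

## Appendix

### A. Isolation on the simplex

*Proof of Lemma 3.* We may assume $\rho<2$ and $M\varepsilon\le1$, since the claim is otherwise trivial. Write $(z,\xi_{-k})$ for $\xi$ with its $k$-th coordinate replaced by $z$.

**Step 1: a mass budget.** Define

$$v_k(\xi)=\sup\Big(\{0\}\cup\Big\{u_k-\frac{\varepsilon}{\xi_k-z}:\ 0\le z<\xi_k,\ u\in S(z,\xi_{-k})\Big\}\Big).$$

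By the openness assumption, $v_k$ and $\operatorname{diam}_{\ell^1}S$ are lower semicontinuous, hence measurable. We claim that

$$\sum_kv_k(\xi)\le1.\tag{5}$$

Let $I$ be a nonempty set of coordinates. For $k\in I$, choose $z_k<\xi_k$ and $u^k\in S(z_k,\xi_{-k})$. Put $h_k=\xi_k-z_k$ and

$$A_{kl}=\varepsilon-h_k(u^k_k-u^l_k),\qquad k,l\in I.$$

Condition (4) at the points $(z_k,\xi_{-k})$ and $(z_l,\xi_{-l})$ reads $A_{kl}+A_{lk}\ge0$. Hence $p^\top Ap\ge0$ for every probability vector $p$, so $\min_p\max_\lambda p^\top A\lambda\ge0$. By von Neumann's minimax theorem, some probability vector $\lambda$ satisfies $A\lambda\ge0$.

The point $\bar u=\sum_l\lambda_lu^l\in\Delta_M$ then has $\bar u_k\ge u_k^k-\varepsilon/h_k$ for all $k\in I$. Sum over $I=\{k:v_k(\xi)>0\}$ and take suprema to obtain (5).

**Step 2: a geometric grid of masses.** Set $\alpha=\rho/8\le1/4$ and, for $i\ge0$,

$$y_i=\frac{(1+\alpha)^i-1}{M},\qquad\delta_i=y_{i+1}-y_i=\alpha\Big(y_i+\frac1M\Big).$$

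Let $E_{k,i}$ be the open event that $S(\xi)$ contains a point with $k$-th coordinate at most $y_i$ and a point with $k$-th coordinate at least $y_{i+1}$. Let

$$Y=\sum_{k,i}\delta_i\mathbf 1_{E_{k,i}}.$$

Take $u,u'\in S(\xi)$. The interval between $u_k$ and $u'_k$ is covered by the grid cells it contains and the two cells containing its endpoints. Therefore

$$|u_k-u'_k|\le\sum_i\delta_i\mathbf 1_{E_{k,i}}+\alpha\Big(u_k+u'_k+\frac2M\Big).$$

Summing over $k$ gives

$$\operatorname{diam}_{\ell^1}S(\xi)\le Y+\rho/2.\tag{6}$$

**Step 3: one crossing.** Fix $k,i$ and $\xi_{-k}$. Suppose that $Z=\{z:(z,\xi_{-k})\in E_{k,i}\}$ is nonempty, and let $z_*=\inf Z$.

For $z<z'$ in $Z$, choose $u\in S(z,\xi_{-k})$ with $u_k\ge y_{i+1}$ and $u'\in S(z',\xi_{-k})$ with $u'_k\le y_i$. By (4), $z'-z\le2\varepsilon/\delta_i$. The density is at most $2(1-z_*)$ on $Z$, so

$$\delta_i\,\mathbb P(E_{k,i}\mid\xi_{-k})\le4\varepsilon(1-z_*).$$

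Write $y=y_{i+1}$. If $\xi_k>z_*+2\varepsilon/y$, some $z\in Z$ satisfies $\xi_k-z>2\varepsilon/y$, and then $v_k(\xi)>y/2$. Since $\mathbb P(\xi_k>z)=(1-z)^2$ on $[0,1]$, we deduce

$$1-z_*\le\frac{2\varepsilon}y+\mathbb P(v_k>y/2\mid\xi_{-k})^{1/2}.$$

An empty $Z$ contributes nothing. Integrating and using Jensen's inequality,

$$\delta_i\,\mathbb P(E_{k,i})\le4\varepsilon\min\Big\{1,\ \frac{2\varepsilon}y+\mathbb P(v_k>y/2)^{1/2}\Big\}.\tag{7}$$

**Step 4: summation.** By (5), $\sum_k\mathbb P(v_k>y/2)\le2/y$. Put $x=My=(1+\alpha)^{i+1}-1$. From (7), the Cauchy–Schwarz inequality and $M\varepsilon\le1$,

$$\sum_k\delta_i\,\mathbb P(E_{k,i})\le4M\varepsilon\min\Big\{1,\frac2x+\sqrt{\frac2x}\Big\}\le8M\varepsilon\sqrt{\frac2x}.$$

Moreover, since $\log(1+\alpha)\ge4\alpha/5$,

$$\sum_{i\ge1}\big((1+\alpha)^i-1\big)^{-1/2}\le\int_0^\infty\big((1+\alpha)^r-1\big)^{-1/2}dr=\frac{\pi}{\log(1+\alpha)}\le\frac{10\pi}\rho.$$

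Hence $\mathbb EY\le80\sqrt2\,\pi M\varepsilon/\rho\le360M\varepsilon/\rho$. Markov's inequality and (6) conclude the proof. ∎

### B. Isolation in Wasserstein distance

*Proof of Theorem 4.* **Step 1: a multiscale bound.** For $m\in\mathcal P(Q)$, let $u_j(m)=(\int\psi_{j,k}\,dm)_k\in\Delta_{M_j}$. We claim that

$$W_1(m,m')\le\frac\rho2+(s+2)\sum_{j=0}^{j_\rho}2^{-j}\|u_j(m)-u_j(m')\|_1.\tag{8}$$

Let $\varphi$ be 1-Lipschitz on $\mathbb R^d$ with $\varphi(0)=0$, and set $P_j\varphi=\sum_k\varphi(2^{-j}k)\psi_{j,k}$. The support and partition of unity properties give $|\varphi-P_j\varphi|\le(s+2)2^{-j}$. This is at most $\rho/4$ for $j=j_\rho$.

We use the two-scale relation (Chui 1992, Chapter 4)

$$B(x)=2^{-s-1}\sum_{i=0}^{s+2}\binom{s+2}iB(2x-i).$$

Its even coefficients sum to one, and so do its odd coefficients. Thus, in the level $j$ expansion of $P_{j-1}\varphi$, the coefficient of $\psi_{j,k}$ is a convex combination of values of $\varphi$ at points within $(s+2)2^{-j}$ of $2^{-j}k$.

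It follows that $P_j\varphi-P_{j-1}\varphi$ is a combination of the $\psi_{j,k}$ with coefficients bounded by $(s+2)2^{-j}$. On $Q$, the coefficients of $P_0\varphi$ are bounded by $s+2$. Telescoping and Kantorovich–Rubinstein duality give (8).

**Step 2: one date and one scale.** Give the arrays $(\xi_{t,j,k})$ the product topology. The quantity $\langle g,\mu\rangle$ is continuous in the array, uniformly in $\mu$. Each set $\{e^g(\pi)<\varepsilon\}$ is therefore open. In particular $D_\varepsilon(g)$ is measurable, and so is

$$X_{t,j}=\operatorname{diam}_{\ell^1}\{u_j(\mu_t^\pi):e^g(\pi)<\varepsilon\}.$$

Fix $t$ and $j\le j_\rho$, and condition on all coefficients except $\xi=(\xi_{t,j,k})_k$. If $g,g'$ correspond to two values $\xi,\xi'$ of this block, then

$$\langle g-g',\mu-\mu'\rangle=w_tb_j\,(\xi-\xi')\cdot\big(u_j(\mu_t)-u_j(\mu'_t)\big).$$

By Lemma 2, Lemma 3 applies with $\varepsilon/(w_tb_j)$ in place of $\varepsilon$. For all $x>0$,

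$$\mathbb P(X_{t,j}>x)\le\frac{A_{t,j}}{x^2},\qquad A_{t,j}=\frac{720M_j\varepsilon}{w_tb_j}\le\frac{C\varepsilon\,2^{j\kappa}}{\sigma w_ta_j}.$$

**Step 3: summation.** For any event $E$,

$$\mathbb E[X_{t,j}\mathbf 1_E]\le\int_0^\infty\min\{\mathbb P(E),A_{t,j}x^{-2}\}\,dx=2\sqrt{A_{t,j}\mathbb P(E)}.$$

By (8), $D_\varepsilon\le\rho/2+(s+2)\sum_t\sum_{j\le j_\rho}w_t2^{-j}X_{t,j}$. Hence

$$\mathbb E\big[(D_\varepsilon-\rho/2)\mathbf 1_E\big]\le C\sqrt{\frac{H\Lambda\varepsilon}{\sigma}\,\mathbb P(E)},\qquad\Lambda=\Big(\sum_{j\le j_\rho}a_j^{-1/2}2^{j(\kappa/2-1)}\Big)^2.$$

Take first $E=\{D_\varepsilon>\rho\}$ and then the sure event. This gives

$$\mathbb P(D_\varepsilon>\rho)\le\frac{CH\Lambda\varepsilon}{\sigma\rho^2},\qquad\mathbb ED_\varepsilon\le\frac\rho2+C\sqrt{\frac{H\Lambda\varepsilon}\sigma}.$$

For the tuned amplitudes and $\kappa\ge3$,

$$\sqrt\Lambda\le2\cdot2^{j_\rho(\kappa/2-1)}\sum_{i\ge0}2^{-i(\kappa/2-5/4)}\le C\rho^{1-\kappa/2}.$$

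This proves (i). For the universal amplitudes, $\Lambda\le2(j_\rho+1)^42^{j_\rho(\bar\kappa-2)}$, which proves (ii). ∎

### C. Propagation of the value errors

*Proof of Theorem 6.* Here $K$ denotes constants depending only on $d,s,H,L$. Write $f(\mu)=(\bar r_t(\cdot,\mu_t))_t$ and $f_k=f(\bar\mu_k)$. Assumption 2 gives

$$\langle f(\mu)-f(\mu'),\nu-\nu'\rangle\le L\sum_tw_tW_1(\mu_t,\mu'_t)W_1(\nu_t,\nu'_t).\tag{9}$$

Let $V(f)=\sup_\pi\{R(\pi)+\langle f,\mu^\pi\rangle\}$ and $U(f)=\mathbb E_gV(f+g)$, where $g$ is an independent copy of the perturbation. Then $V\le U\le V+\sigma$. Define

$$\Phi_k=\sum_{i\le k}\big[U(f_k)-R(\hat\pi_i)-\langle f_k,\hat\mu_i\rangle\big].$$

We have $\Phi_0=0$ and $e(\bar\pi_n)\le\Phi_n/n$.

Consider a block of iterations $k<i\le k'=k+b$, and condition on the history up to iteration $k$. Set $\eta=Lb/k'$ and $\Gamma=f_{k'}-f_k$. Then

$$\Phi_{k'}-\Phi_k=\sum_{k<i\le k'}\big[U(f_k)-R(\hat\pi_i)-\langle f_k,\hat\mu_i\rangle\big]+k'\big[U(f_{k'})-U(f_k)-\langle\Gamma,\bar\mu_{k'}\rangle\big].\tag{10}$$

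Within the block, each marginal of the belief stays within $b/k'$ of its initial value in $W_1$. By (9), $\langle\Gamma,\nu-\nu'\rangle\le\eta\,d_1(\nu,\nu')$ for all flows $\nu,\nu'$. Also, $\hat\pi_i$ has value error at most $\ell_i+\eta$ for the reward $f_k+g^{(i)}$. Each term of the first sum in (10) is therefore at most $\ell_i+\eta+2\sigma$.

**Step 1: comparison with independent flows.** Let $D_\varepsilon(g)$ be the spread for the single-agent problem with return $R(\pi)+\langle f_k+g,\mu^\pi\rangle$. Theorem 4(i), with $\rho=\sigma$, gives

$$\mathbb E_gD_\varepsilon(g)\le\bar D(\varepsilon):=K\sigma\Big(1+\sqrt{\varepsilon/\sigma^{\kappa+1}}\Big).$$

For each $g$, choose a policy with value error below $\eta$ in this problem, and call its flow $m(g)$. The sets of coefficient arrays on which a given policy qualifies form an open cover of a compact space. We can thus take $m$ Borel with finitely many values. Set

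$$\bar m=\mathbb E_g\,m(g),\qquad\nu=\frac1b\sum_{k<i\le k'}m(g^{(i)}),\qquad\hat\nu=\frac1b\sum_{k<i\le k'}\hat\mu_i.$$

Since $d_1(\hat\mu_i,m(g^{(i)}))\le D_{\ell_i+2\eta}(g^{(i)})$,

$$b\,\mathbb E\,d_1(\nu,\hat\nu)\le\sum_{k<i\le k'}\bar D(\ell_i+2\eta).\tag{11}$$

**Step 2: variation of $U$.** A policy $\pi$ with value error below $\delta\le\eta$ for $f_{k'}+g$ has value error below $2\eta$ for $f_k+g$. Hence

$$V(f_{k'}+g)-V(f_k+g)\le\delta+\langle\Gamma,\mu^\pi\rangle\le\delta+\langle\Gamma,m(g)\rangle+\eta D_{2\eta}(g).$$

Let $\delta\to0$ and average over $g$. The second term of (10) is at most

$$k'\langle\Gamma,\bar m-\bar\mu_{k'}\rangle+Lb\,\bar D(2\eta).$$

**Step 3: monotonicity.** We have $\hat\nu-\bar\mu_{k'}=\frac kb(\bar\mu_{k'}-\bar\mu_k)$, so (2) gives $\langle\Gamma,\hat\nu-\bar\mu_{k'}\rangle\le0$. Put $\Gamma^\circ=f\big((k\bar\mu_k+b\nu)/k'\big)-f_k$. Using (9) twice,

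$$
\begin{aligned}
\langle\Gamma,\bar m-\bar\mu_{k'}\rangle&\le\langle\Gamma,\nu-\hat\nu\rangle+\langle\Gamma-\Gamma^\circ,\bar m-\nu\rangle+\langle\Gamma^\circ,\bar m-\nu\rangle\\
&\le2\eta\,d_1(\nu,\hat\nu)+\langle\Gamma^\circ,\bar m-\nu\rangle.
\end{aligned}
$$

Replace $g^{(i)}$ by an independent copy inside $\Gamma^\circ$ only. By (9), this changes $\langle\Gamma^\circ,\bar m-m(g^{(i)})\rangle$ by at most $L/k'$. The new pairing has mean zero by independence. Averaging over $i$ gives $\mathbb E\langle\Gamma^\circ,\bar m-\nu\rangle\le L/k'$.

Together with (10) and (11), we obtain

$$\mathbb E[\Phi_{k'}-\Phi_k]\le L+\sum_{k<i\le k'}\big[\ell_i+\eta+2\sigma+3L\bar D(\ell_i+2\eta)\big].\tag{12}$$

**Step 4: summation.** Split $\{1,\dots,n\}$ into blocks of length $b_0=\lceil1/\sigma\rceil$, the last one possibly shorter. There are at most $2n\sigma$ blocks, and $b_0/n\le2\sigma^{\kappa+1}$.

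The value $\eta_i$ of $\eta$ on the block containing $i$ is at most $L\min\{1,b_0/i\}$. Thus

$$\frac1n\sum_i\sqrt{\eta_i}\le2\sqrt{Lb_0/n}\le K\sigma^{(\kappa+1)/2},\qquad\frac1n\sum_i\sqrt{\ell_i}\le\sqrt{\bar\ell}\le\sigma^{(\kappa+1)/2}.$$

Since also $\eta_i\le\sqrt{L\eta_i}$, the averages of $\ell_i$, $\eta_i$ and $\bar D(\ell_i+2\eta_i)$ are all at most $K\sigma$. Summing (12) gives $\mathbb E\Phi_n\le Kn\sigma$. ∎

### D. Lower bounds

*Proof of Theorem 8(i).* **Step 1: the MDP.** Put $q=\max(s,1)$. Let $N$ be the largest multiple of $q+1$ that is smaller than $1/(6\rho)$, and set $h=1/N$. The condition on $\rho$ ensures $N\ge q+1$, and so $6\rho<h\le12\rho$.

Partition the grid $h\{0,\dots,N-1\}^d$ into $M=N^d/(q+1)$ segments $\{z_k+ih\mathbf e_1:0\le i\le q\}$. For $a\in\{0,1\}$, define the probability measure

$$\nu_k^a=2^{1-q}\sum_{i\equiv a\ (\mathrm{mod}\ 2)}\binom qi\delta_{z_k+ih\mathbf e_1}.$$

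These measures have disjoint supports. Up to sign, $\int g_t\,d(\nu_k^1-\nu_k^0)$ is $2^{1-q}$ times a finite difference of order $q$ and step $h$. Its absolute value is at most $2\sigma h^s$, also when $s=0$.

To a word $\omega\in\{0,1\}^{T\times M}$, associate the flow $\mu_t^\omega=\frac1M\sum_k\nu_k^{\omega_{t,k}}$. Then $\langle g,\mu^\omega\rangle=\langle g,\mu^0\rangle+\zeta\cdot\omega$, where $\zeta$ depends on $g$ and

$$|\zeta_{t,k}|\le\beta:=\frac{2\sigma h^s}{TM}=\frac{2(q+1)\sigma h^\kappa}T.$$

Let $F(\omega,\omega')$ be the fraction of coordinates in which two words differ. Distinct grid points are at least $h$ apart, so

$$d_1(\mu^\omega,\mu^{\omega'})\ge hF(\omega,\omega').\tag{13}$$

At the initial time, the agent chooses $\omega$ and receives the private return $\beta G_\omega$. At date $t$ its position is drawn from $\mu_t^\omega$, and there are no further decisions. When $T>1$, the state keeps $\omega$ as a label. For now, let the $G_\omega$ be independent standard Gumbel variables, independent of $g$. Equivalently, the $e^{-G_\omega}$ are independent exponential variables of rate one.

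**Step 2: the two best actions.** Condition on $g$, and let $X_\omega=\beta G_\omega+\zeta\cdot\omega$. The variables $e^{-X_\omega/\beta}$ are independent exponentials with rates $e^{\zeta\cdot\omega/\beta}$.

We realize them as the first arrival times of each mark in a Poisson process of total rate $\sum_\omega e^{\zeta\cdot\omega/\beta}$. The marks are independent, with law proportional to $e^{\zeta\cdot\omega/\beta}$. Under this law the bits are independent, and each equals one with probability between $1/(1+e)$ and $e/(1+e)$.

Let $\tau_1<\tau_2$ be the first two arrivals, with marks $\omega,\omega'$. These differ in each bit with probability at least $2e/(1+e)^2>1/3$. Since $F\le1$,

$$\mathbb P\big(F(\omega,\omega')\ge1/6\big)\ge1/5.$$

On this event the marks are distinct. They are then the two best actions, and their returns differ by $\beta\log(\tau_2/\tau_1)$. The ratio $\tau_1/\tau_2$ is uniform on $(0,1)$ and independent of the marks. By (13), for every $g$,

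$$\mathbb P_G\big(\text{the two best actions have gap}<\varepsilon\text{ and flows at distance}\ge h/6\big)\ge\frac{1-e^{-\varepsilon/\beta}}5\ge\frac{\min\{1,\varepsilon/\beta\}}{10}.\tag{14}$$

By Fubini's theorem, some deterministic value of $(G_\omega)$ gives at least this probability over $g$. Since $h/6>\rho$ and $\beta\le C\sigma\rho^\kappa/T$, part (i) follows. ∎

*Proof of Theorem 8(ii).* Let the initial distribution give mass $2^{-m}$ to distinct points $x^m\in Q$, $m\ge1$. At $x^m$, the agent faces the construction above with $T=1$ and $N_m=(q+1)2^{m^2}$. Call its parameters $h_m$, $M^{(m)}$ and $\beta_m$, and use independent Gumbel variables for different $m$.

We have $\mathbb P(|G|>x)\le2e^{-x}$. By a union bound over the $2^{M^{(m)}}$ words and the Borel–Cantelli lemma, almost surely $\max_\omega|G_\omega|\le2M^{(m)}$ for all large $m$. Since $\beta_mM^{(m)}\le2\sigma$, the rewards are almost surely bounded.

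Given $g$, the events in (14) with $\varepsilon=\beta_m$ are independent and have probability at least $1/10$. Infinitely many of them occur almost surely. By Fubini's theorem, we can fix Gumbel values with bounded rewards for which this holds for almost every $g$.

When the $m$-th event occurs, compare the policy taking the best action at every initial point with the policy that switches to the second best action at $x^m$. Both have value error below $\beta_m$. By duality, their flows are at distance at least $2^{-m}h_m/6$. For $\theta>1/\kappa$, along these $m$,

$$\beta_m^{-\theta}D_{\beta_m}(g)\ge\frac{2^{-m}h_m^{1-\kappa\theta}}{6\,(2(q+1)\sigma)^\theta}\longrightarrow\infty,$$

because $h_m\le2^{-m^2}$. ∎
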